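# A Sharp Contraction Bound for Multi-Block, Overlapping Iterative Block Matrix Inversion with Applications to Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative block matrix inversion (IBMI) algorithm of Paterson, Pestana and Dolean approximates the inverse of a symmetric positive definite matrix by cycling through $K$ index sets. Their convergence theorem treats two non-overlapping sets. For arbitrary sets that cover the indices, we prove that one iteration multiplies the error, in an energy norm, by at most $\tanh^2(\sum_n\operatorname{artanh}g_n)<1$. Here $g_n$ is the largest two-block factor between neighbouring unions of $n$ consecutive sets. No smaller bound in terms of the $g_n$ holds for all $K$. For contiguous blocks taken in order, we obtain a bound involving only partial correlations at lags beyond the overlap. This determines the exact worst-case one-iteration factor for the Gaussian kernel at separated points on a line. For Matérn kernels in any dimension and a regular array of overlapping boxes, we prove a rate independent of the data points and of the number of boxes. All results assume exact arithmetic.

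**Key words.** symmetric positive definite matrix, block matrix inversion, covariance matrix, alternating projections

## 1. Introduction

Inverses of dense covariance matrices are needed throughout spatial statistics and Gaussian process regression. Paterson, Pestana and Dolean [16] introduced the IBMI algorithm to approximate $\mathcal H=\mathcal A^{-1}$, for symmetric positive definite $\mathcal A\in\mathbb R^{p\times p}$, while inverting only principal sub-matrices. For two complementary index sets, their main theorem bounds the error in one diagonal block after $r$ iterations by $\|M\|_2^{2r}$ times its initial value, where

$$M=\mathcal A_{\mathcal I_2}^{-1}\mathcal A_{\mathcal I_2,\mathcal I_1}\mathcal A_{\mathcal I_1}^{-1}\mathcal A_{\mathcal I_1,\mathcal I_2}.\tag{1.1}$$

Convergence holds because $\rho(M)<1$. The multi-block, overlapping case is left open there. In their experiments, overlap often reduces the iteration count to one, and the number of blocks matters much less.

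The IBMI update coincides with a block BFGS update, which Gower and Richtárik [8] analysed for random blocks. Its error is propagated by the product of projections from the multiplicative Schwarz method. Once this is noticed, convergence for any covering family follows from Halperin's theorem [11]. The harder question concerns the energy norm $\tau$ of that product.

A classical estimate is due to Smith, Solmon and Wagner [19]:

$$\tau^2\le 1-\prod_{k=1}^{K-1}\left(1-c(\mathcal I_k,\ \mathcal I_{k+1}\cup\dots\cup\mathcal I_K)^2\right),\tag{1.2}$$

where $c$ is the cosine of an angle between subspaces, defined in section 2. Refinements appear in [7, 14]. Every interface contributes a factor to (1.2), so the bound tends to one when many similar blocks are used. Estimates through the spectrum of the additive Schwarz operator [9, 15] lose a power of $\log K$. The identity of Xu and Zikatanov [21] is exact, but leaves an optimisation over all decompositions of a vector to be estimated.

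For kernel matrices, Beatson, Light and Billings [3] studied domain decomposition as a method of alternating projections. Exponential decay of Lagrange functions and of Cholesky factors is known for splines [4] and for Sobolev kernels at well-distributed points [12, 17]. Our results turn decay of this kind into a bound for a whole iteration without accumulating over the blocks.

### 1.1. Main Contributions

- **A bound for arbitrary index sets.** Theorem 3.2 bounds $\tau$ by two-block quantities, taking a maximum over positions where (1.2) takes a product. Theorem 4.2 shows that it is the best such bound valid for all $K$.
- **The effect of overlap.** For contiguous blocks taken in order, Theorem 3.3 bounds $\tau$ by the partial correlations at lags exceeding the overlap. It also shows that the two-block splittings determine $\operatorname{artanh}\tau$ up to a factor $\lceil\log_2K\rceil$. This logarithmic growth is necessary.
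- **Covariance matrices.** We find the exact worst case of $\tau$ for the Gaussian kernel at separated points on a line. For Matérn kernels we prove bounds uniform over all point sets, for overlapping boxes in any dimension and for contiguous blocks on a line with half-integer smoothness. None of these bounds involves $p$, $K$ or a condition number.

Section 2 describes the algorithm, section 3 proves the general bounds, and section 4 establishes their sharpness. Covariance matrices are treated in section 5, followed by a discussion in section 6.

## 2. The IBMI Algorithm as a Product of Projections

### 2.1. Approximate Block Matrix Inversion

Orthogonality refers to $\langle u,v\rangle_{\mathcal A}=u^\top\mathcal Av$, and $\|\cdot\|_{\mathcal A}$ denotes the associated vector and operator norms. Let $V(\mathcal I)$ be the space of vectors supported on $\mathcal I$. With the indices in $\mathcal I$ ordered first, the orthogonal projector onto $V(\mathcal I)^\perp$ and the update of [16] are

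$$Q(\mathcal I)=\begin{bmatrix}0&-\mathcal A_{\mathcal I}^{-1}\mathcal A_{\mathcal I,\mathcal I^c}\\0&\mathbf I\end{bmatrix},\qquad \tilde{\mathcal H}\leftarrow\begin{bmatrix}\mathcal A_{\mathcal I}^{-1}&0\\0&0\end{bmatrix}+Q(\mathcal I)\tilde{\mathcal H}Q(\mathcal I)^\top.\tag{2.1}$$

One iteration applies (2.1) to $\mathcal I_1,\dots,\mathcal I_K$ in turn, where these sets cover $\{1,\dots,p\}$. An empty set has no effect. Let $\tilde{\mathcal H}^{(r)}$ be the result of $r$ iterations, and put

$$T=Q(\mathcal I_K)\cdots Q(\mathcal I_1),\qquad \tau=\|T\|_{\mathcal A},\qquad \varepsilon_r=\|\mathcal A^{1/2}\tilde{\mathcal H}^{(r)}\mathcal A^{1/2}-\mathbf I\|_2.$$

Only the $\mathcal I_1^c$ diagonal block of $\tilde{\mathcal H}^{(0)}$ is used, so its other entries may be chosen freely.

**Lemma 2.1.** *For every initial guess,*

$$\frac{\|\tilde{\mathcal H}^{(r)}-\mathcal H\|_2}{\|\mathcal H\|_2}\le\varepsilon_r\le\|T^r\|_{\mathcal A}^2\,\varepsilon_0.$$

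*The second inequality is an equality when $\tilde{\mathcal H}^{(0)}$ is a multiple of $\mathcal H$, including zero.*

*Proof.* By the block inversion formula, $\mathcal H$ is a fixed point of (2.1). Hence $\tilde{\mathcal H}^{(r)}-\mathcal H=T^r(\tilde{\mathcal H}^{(0)}-\mathcal H)(T^r)^\top$. Multiply on both sides by $\mathcal A^{1/2}$, and use $\|T^r\|_{\mathcal A}=\|\mathcal A^{1/2}T^r\mathcal A^{-1/2}\|_2$ and $\|\mathcal A^{-1/2}\|_2^2=\|\mathcal H\|_2$. ∎

Thus $\tau^2$ is exactly the worst-case error reduction in one iteration.

### 2.2. The Two-Block Case

For any list of index sets with union $\mathcal U$, define

$$\tau(\mathcal I_1,\dots,\mathcal I_K)=\|Q(\mathcal I_K)\cdots Q(\mathcal I_1)-Q(\mathcal U)\|_{\mathcal A}.$$

The product leaves $V(\mathcal U)$ invariant and is the identity on $V(\mathcal U)^\perp$. This number is therefore the factor $\tau$ for the sub-matrix $\mathcal A_{\mathcal U}$. Also,

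$$Q(\mathcal I)Q(\mathcal J)=Q(\mathcal J)Q(\mathcal I)=Q(\mathcal J)\qquad\text{if }\mathcal I\subseteq\mathcal J.\tag{2.2}$$

Inserting or deleting a set that is contained in an adjacent set consequently changes nothing.

For two sets write $c(\mathcal I,\mathcal J)=\tau(\mathcal I,\mathcal J)$. The cosine of the Friedrichs angle between subspaces $X,Y$ equals $\|P_XP_Y-P_{X\cap Y}\|$, where $P$ denotes orthogonal projection, and it is the same for $X^\perp,Y^\perp$ [6]. Therefore

$$c(\mathcal I,\mathcal J)=\max\left\{\langle u,v\rangle_{\mathcal A}:\ u\in V(\mathcal I),\ v\in V(\mathcal J),\ \ u,v\perp V(\mathcal I\cap\mathcal J),\ \ \|u\|_{\mathcal A},\|v\|_{\mathcal A}\le1\right\}<1.\tag{2.3}$$

If $\mathcal A$ is a covariance matrix, this is the largest partial correlation between linear combinations of the variables in $\mathcal I\setminus\mathcal J$ and in $\mathcal J\setminus\mathcal I$, given the overlap.

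For $K=2$, Kayalar and Weinert [14] proved that $\|T^r\|_{\mathcal A}=c^{2r-1}$. For complementary sets, $c^2=\rho(M)\le\|M\|_2$. Lemma 2.1 thus recovers the rate in [16].

We write $[i,j]=\{i,\dots,j\}$. For $i<j$, let $\alpha_{ij}$ be the partial correlation of variables $i$ and $j$ given those between them. With $G=(\mathcal A_{[i,j]})^{-1}$, the usual formula and Cramer's rule give

$$\alpha_{ij}=-\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}}=\frac{(-1)^{j-i-1}\det\mathcal A_{[i,j-1],[i+1,j]}}{\sqrt{\det\mathcal A_{[i,j-1]}\det\mathcal A_{[i+1,j]}}}.\tag{2.4}$$

By (2.3), $|\alpha_{ij}|=c([i,j-1],[i+1,j])$. Set $\bar\alpha_n=\max_i|\alpha_{i,i+n}|$.

## 3. Convergence of the IBMI Algorithm

For $s,t\in[0,1]$, let $s\oplus t=(s+t)/(1+st)$. This operation is associative and non-decreasing in each argument. For $t_n\in[0,1)$,

$$\bigoplus_n t_n=\tanh\Big(\sum_n\operatorname{artanh}t_n\Big)\le\sum_n t_n.$$

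We begin by comparing an iteration with one that uses larger blocks. Any number of groups can be merged at the price of the worst one.

**Lemma 3.1.** *Divide the list $\mathcal I_1,\dots,\mathcal I_K$ into consecutive groups $\mathcal G_1,\dots,\mathcal G_m$, with unions $\mathcal J_1,\dots,\mathcal J_m$. If $g=\max_j\tau(\mathcal G_j)$, then*

$$\tau(\mathcal I_1,\dots,\mathcal I_K)\le g\oplus\tau(\mathcal J_1,\dots,\mathcal J_m).$$

*Proof.* Passing to a principal sub-matrix, assume that the sets cover all indices. The product of the projectors in $\mathcal G_j$ is $Q(\mathcal J_j)+C_j$. Here $C_j$ maps $V(\mathcal J_j)$ into itself, vanishes on $V(\mathcal J_j)^\perp$, and has norm at most $g$. The cases $g=0$ and $g=1$ are immediate, so let $0<g<1$.

For complex $|z|\le1$, the operator $Q(\mathcal J_j)+(z/g)C_j$ is an orthogonal direct sum of two contractions. Hence

$$T(z)=\Big(Q(\mathcal J_m)+\frac zgC_m\Big)\cdots\Big(Q(\mathcal J_1)+\frac zgC_1\Big)$$

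is a contraction on the complexified space. For real unit vectors $u,v$, the polynomial $f(z)=v^\top\mathcal AT(z)u$ is then bounded by one on the unit disc. The Schwarz–Pick lemma gives

$$|f(g)|\le\frac{g+|f(0)|}{1+g|f(0)|}.$$

Now $T(g)=T$ and $\|T(0)\|_{\mathcal A}=\tau(\mathcal J_1,\dots,\mathcal J_m)$. Maximising over $u,v$ proves the claim. ∎

Applying the lemma repeatedly gives the main result.

**Theorem 3.2.** *Let $\mathcal A$ be symmetric positive definite, and let $\mathcal I_1,\dots,\mathcal I_K$ be any sets covering $\{1,\dots,p\}$. Put*

$$\mathcal U_{k,n}=\mathcal I_k\cup\dots\cup\mathcal I_{k+n-1},\qquad g_n=\max_{1\le k\le K-n}c(\mathcal U_{k,n},\mathcal U_{k+1,n}).$$

*Then*

$$\tau\le\tanh\Big(\sum_{n=1}^{K-1}\operatorname{artanh}g_n\Big)<1.\tag{3.1}$$

*The algorithm converges to $\mathcal H$ from every initial guess, with $\varepsilon_r\le\tau^{2r}\varepsilon_0$.*

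*Proof.* Let $\tau_n=\tau(\mathcal U_{1,n},\dots,\mathcal U_{K-n+1,n})$, so that $\tau_1=\tau$ and $\tau_K=0$. For $n<K$, repeat each interior set of this list, which is permitted by (2.2), and form the groups

$$(\mathcal U_{1,n},\mathcal U_{2,n}),\ (\mathcal U_{2,n},\mathcal U_{3,n}),\ \dots,\ (\mathcal U_{K-n,n},\mathcal U_{K-n+1,n}).$$

Their unions are the sets $\mathcal U_{k,n+1}$. Lemma 3.1 gives $\tau_n\le g_n\oplus\tau_{n+1}$. Each $g_n$ is less than one by (2.3), so (3.1) follows. Lemma 2.1 gives the error bound. ∎

The recursion is modelled on Schur's algorithm for bounded analytic functions, whose parameters are the partial correlations of a stationary sequence [18]. Bounded analytic functions have also been used to study the Kaczmarz method for stationary sequences; see [10].

Next we consider the layout used in most experiments of [16]. A *chain* is a list of non-empty intervals $\mathcal I_k=[a_k,b_k]$ that covers $[1,p]$, with $a_k$ and $b_k$ non-decreasing. It has *overlap at least $h$* if $|\mathcal I_k\cap\mathcal I_{k+1}|\ge h$ for every $k<K$.

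**Theorem 3.3.** *Let $\mathcal A$ be symmetric positive definite, and let $\mathcal I_1,\dots,\mathcal I_K$ be a chain with overlap at least $h\ge0$. Then*

$$\tau\le\tanh\Big(\sum_{h<n<p}\operatorname{artanh}\bar\alpha_n\Big).\tag{3.2}$$

*If $K\ge2$ and $\gamma=\max_{k<K}c([1,b_k],[a_{k+1},p])$, then also*

$$g_1\le\gamma\le\tau\le\tanh\big(\lceil\log_2K\rceil\operatorname{artanh}\gamma\big).\tag{3.3}$$

*Proof.* We prove (3.2) by downward induction on $h$. Successively delete sets contained in a neighbour. This preserves $\tau$ and the overlap condition, and makes both endpoint sequences strictly increasing. If one set remains then $\tau=0$, and this must happen when $h\ge p-1$.

Otherwise, consider each $k$ with $|\mathcal I_k\cap\mathcal I_{k+1}|=h$. Put $i=a_{k+1}-1$ and $j=b_k+1$, so that $j-i=h+1$. Between $\mathcal I_k$ and $\mathcal I_{k+1}$ insert

$$[i,j-1]\subseteq\mathcal I_k,\qquad[i+1,j]\subseteq\mathcal I_{k+1}.$$

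This leaves $\tau$ unchanged. Treat each inserted pair as a group, and each original set as a group by itself. Every group has factor at most $\bar\alpha_{h+1}$, and the unions form a chain with overlap at least $h+1$. Lemma 3.1 completes the induction.

For (3.3), take $j\le k<l$. The sets $\mathcal I_j\cup\dots\cup\mathcal I_k$ and $\mathcal I_{k+1}\cup\dots\cup\mathcal I_l$ intersect in $[a_{k+1},b_k]$, whatever $j$ and $l$ are. By (2.3), their two-block factor is at most $\gamma$. In particular, $g_1\le\gamma$.

Now merge adjacent sets in pairs, leaving one unpaired if necessary. After $\lceil\log_2K\rceil$ rounds a single set remains, and Lemma 3.1 applied in each round gives the upper bound. Finally, (2.2) implies

$$Q([a_{k+1},p])\,T\,Q([1,b_k])=Q([a_{k+1},p])\,Q([1,b_k]).$$

Taking norms gives $\gamma\le\tau$. ∎

**Remark 3.4.** For a chain, $g_1\le\tau\le g_1+g_2+\cdots$. The term $g_1$ measures partial correlation across an overlap, while later terms measure it across one or more whole blocks. When their sum is small, the iteration behaves like its worst pair of neighbouring blocks, regardless of $K$. If only $\gamma$ is known, (3.3) bounds $1-\tau$ below by a power of $1/K$, whereas (1.2) gives an exponentially small lower bound.

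## 4. Sharpness of the Bounds

The lower bounds use Toeplitz matrices $\mathcal A=(r_{|i-j|})$ with $r_0=1$, positive definite in every dimension. For these, $\alpha_{i,i+n}=\alpha_n$ does not depend on $i$.

**Lemma 4.1.** *Let $p=K+h$ and $\mathcal I_k=[k,k+h]$. Let $f_k\in V(\mathcal I_k)$ be the unit vector orthogonal to $V([k,k+h-1])$ whose entry $k+h$ is positive. With $\mu_K=\|f_1+\dots+f_K\|_{\mathcal A}^2/K$,*

$$\operatorname{artanh}\tau\ge\tfrac12|\ln\mu_K|.\tag{4.1}$$

*If $\sum|r_n|<\infty$, then*

$$\lim_{K\to\infty}\mu_K=\Big(\sum_{n\in\mathbb Z}r_{|n|}\Big)\prod_{n=1}^h\frac{1-\alpha_n}{1+\alpha_n}.\tag{4.2}$$

*Proof.* The first $h$ coordinate vectors and $f_1,\dots,f_K$ form a basis. We can therefore choose $y_0\perp V([1,h])$ such that $y_k=y_0-f_1-\dots-f_k$ is orthogonal to $f_k$ for every $k$.

If $y_{k-1}\perp V([k,k+h-1])$, then $y_k$ is orthogonal to this space and to $f_k$, hence to $V(\mathcal I_k)$. By induction, $y_k=Q(\mathcal I_k)y_{k-1}$ and $\|y_{k-1}\|_{\mathcal A}^2-\|y_k\|_{\mathcal A}^2=1$. Writing $f=\sum f_k$, we obtain

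$$K=\|y_0\|_{\mathcal A}^2-\|Ty_0\|_{\mathcal A}^2=2\langle y_0,f\rangle_{\mathcal A}-K\mu_K.$$

Cauchy–Schwarz gives $\|y_0\|_{\mathcal A}^2\ge K(1+\mu_K)^2/(4\mu_K)$. Thus $1-\tau^2\le4\mu_K/(1+\mu_K)^2$, which is (4.1).

The $f_k$ are translates of one normalised prediction-error filter. By the Levinson recursion [18], the unnormalised filter has coefficient sum $\prod_{n\le h}(1-\alpha_n)$ and squared norm $\prod_{n\le h}(1-\alpha_n^2)$. Apart from at most $2h$ bounded entries, $f$ is therefore a constant vector whose entries have square $\prod_{n\le h}(1-\alpha_n)/(1+\alpha_n)$. Summability of $r_n$ gives (4.2). ∎

**Theorem 4.2.**

*(i) Let $h\ge0$ and $\beta_1,\dots,\beta_N\in[0,1)$, and set $\beta_n=0$ for $n>N$. There are matrices with $\bar\alpha_n=\beta_n$, and chains with overlap $h$ and $g_n=\beta_{h+n}$, for which*

$$\lim_{K\to\infty}\tau=\tanh\Big(\sum_{n>h}\operatorname{artanh}\beta_n\Big).$$

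*Hence neither (3.1) nor (3.2) can be lowered uniformly in $K$.*

*(ii) For every $\gamma_0\in(0,1)$ and $K\ge2$, there are a matrix and a chain of $K$ sets with $\gamma\le\gamma_0$ and*

$$\operatorname{artanh}\tau\ge\frac{\arcsin\gamma_0}{\pi}\ln K-C(\gamma_0).$$

*Proof.* (i) There is a stationary autoregressive process of order at most $N$ with partial correlations $\beta_n$ [2], and its covariances are summable. Use the sets of Lemma 4.1, for which $g_n=\beta_{h+n}$.

When $h=N$, the $f_k$ are orthonormal. Formula (4.2) then shows that $\sum r_{|n|}=\prod_{n\le N}(1+\beta_n)/(1-\beta_n)$. For general $h$, it follows that $\mu_K\to\prod_{n>h}(1+\beta_n)/(1-\beta_n)$. The lower bound (4.1) now matches (3.2).

(ii) Put $\vartheta=\pi^{-1}\arcsin\gamma_0$. Let $r_n$ be the Fourier coefficients of $w(z)=|1-z|^{-2\vartheta}$ on the unit circle, divided by $\int w$, with integrals taken against normalised arc length. Use singleton sets.

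We bound $\gamma$ by the argument of Helson and Szegő [13]. If $u$ is supported to the left of $v$, their generating polynomials $\hat u,\hat v$ satisfy $\int\hat v\,\overline{\hat u}\,(1-z)^{-2\vartheta}=0$, because only positive powers of $z$ occur. Since $|\arg(1-z)^{-2\vartheta}|\le\pi\vartheta$,

$$\left|w-\cos(\pi\vartheta)(1-z)^{-2\vartheta}\right|\le\sin(\pi\vartheta)\,w.$$

Cauchy–Schwarz now gives $\gamma\le\sin\pi\vartheta=\gamma_0$.

With $F_K$ the Fejér kernel, $\mu_K=\int F_Kw/\int w$. Jensen's inequality yields

$$\ln\int F_Kw\ge\int F_K\ln w=2\vartheta\sum_{n=1}^K\frac{1-n/K}{n}\ge2\vartheta(\ln K-1).$$

The claim follows from (4.1). ∎

## 5. Applications to Covariance Matrices

### 5.1. The RBF Kernel

**Theorem 5.1.** *Let $\mathcal A_{ij}=\exp(-(x_i-x_j)^2/2\sigma^2)$, where the real points satisfy $x_{i+1}-x_i\ge\delta>0$. Put $q=\exp(-\delta^2/2\sigma^2)$. Every chain with overlap at least $h$ satisfies*

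$$\tau\le\Theta_h:=\tanh\Big(\sum_{n>h}\operatorname{artanh}q^n\Big)\le\frac{q^{h+1}}{1-q}.$$

*The supremum of $\tau$ over all dimensions $p$, all such points and all such chains equals $\Theta_h$.*

*Proof.* Rescale so that $\sigma=1$. For $u,v\in\mathbb R^n$, let $\Delta(u,v)=\det(e^{-(u_a-v_b)^2/2})_{a,b}$. This is an inner product of exterior products of kernel functions, so $\Delta(u,v)^2\le\Delta(u,u)\Delta(v,v)$.

Take $n=j-i$, $u=(x_i,\dots,x_{j-1})$ and $v=(x_{i+1},\dots,x_j)$. Put $t=(x_j-x_i)/n\ge\delta$ and $v'_b=v_b-t$. Then $\sum v'_b=\sum u_a$, so extracting row and column factors gives

$$\Delta(u,v)=e^{-nt^2/2}\Delta(u,v').$$

Also $\Delta(v',v')=\Delta(v,v)$. By (2.4), $|\alpha_{ij}|\le e^{-nt^2/2}\le q^n$, and (3.2) gives the upper bound.

For equal spacing $\delta$ we have $v'=u$, so $\alpha_n=(-1)^{n-1}q^n$. These are the classical Rogers–Szegő parameters [18]. Changing the signs of alternate variables preserves $\tau$ and gives $r_n=(-1)^nq^{n^2}$ and $\alpha_n=-q^n$. Gauss's identity [1] states that

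$$\sum_{n\in\mathbb Z}(-1)^nq^{n^2}=\prod_{n\ge1}\frac{1-q^n}{1+q^n}.$$

Thus (4.2) gives $\mu_K\to\prod_{n>h}(1-q^n)/(1+q^n)$, and (4.1) shows that $\tau\to\Theta_h$. ∎

Suppose the spacing is exactly $\delta$, every overlap has size $h$, and no block contains another. Each cosine in (1.2) is then at least $q^{h+1}$, so (1.2) tends to one as $K$ grows, while Theorem 5.1 is unaffected.

As an illustration, [16] considers $p=2^{12}$, $\delta\approx0.435$ and $\sigma=1.1$, and reports a condition number of about $2.4\times10^{13}$. With $h=200$, Theorem 5.1 gives $\tau^2<10^{-11}$ for any number of blocks.

### 5.2. Matérn Kernels in Any Dimension

The Matérn kernel $\phi$ of smoothness $\nu>0$ on $\mathbb R^D$ has Fourier transform proportional to $(1+|\xi|^2)^{-s}$, where $s=\nu+D/2$. This fixes the unit of length, so that $\nu=1/2$ gives $e^{-|x|}$.

**Theorem 5.2.** *Let $x_1,\dots,x_p\in\mathbb R^D$ be any distinct points. Let $\mathcal A=(\phi(x_i-x_j))+\mathcal N$, where $\mathcal N$ is diagonal and non-negative. Given $\ell,w>0$, take as index sets the points in the boxes*

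$$\prod_{j=1}^D\big[m_j\ell,\ (m_j+1)\ell+w\big),\qquad m\in\mathbb Z^D,$$

*in lexicographic order. Then $\tau\le\tau_0<1$, where $\tau_0$ depends only on $\nu,D,\ell,w$. Moreover, if $0<\lambda<1$ and $s\arcsin\lambda<\pi/2$, then*

$$\tau\le C(\nu,D,\lambda)\,\frac{e^{-\lambda w}}{1-e^{-\lambda\ell}}.$$

*Proof.* Let $t_i$ be one fixed coordinate of $x_i$, say the first. Consider two sets with $t_i\le0$ on $\mathcal I\setminus\mathcal J$ and $t_i\ge W$ on $\mathcal J\setminus\mathcal I$, where $W\ge w$. We first show that

$$c(\mathcal I,\mathcal J)\le\min\{c_w,\ C_1e^{-\lambda W}\},\tag{5.1}$$

where $c_w<1$ depends only on $\nu,D,w$, and $C_1$ only on $\nu,D,\lambda$. Let $u\in V(\mathcal I)$ and $v\in V(\mathcal J)$ be orthogonal to $V(\mathcal I\cap\mathcal J)$.

The quantity $\|y\|_{\mathcal A}^2$ is $y^\top\mathcal Ny$ plus a fixed multiple of $\|\sum y_i\delta_{x_i}\|_{H^{-s}}^2$. Multiplication by a smooth function that is bounded together with all its derivatives is bounded on $H^{-s}$. For such a function $\psi$, the matrix $S_\psi=\operatorname{diag}(\psi(t_i))$ therefore satisfies $\|S_\psi\|_{\mathcal A}\le C_\psi$, independently of the points and of $\mathcal N$.

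Choose such a $\chi$ equal to one for $t\le0$ and zero for $t\ge w$. Then $S_\chi(u-v)-u\in V(\mathcal I\cap\mathcal J)$, so $\|u\|_{\mathcal A}\le C_\chi\|u-v\|_{\mathcal A}$. Minimising over $v$ gives $1-c(\mathcal I,\mathcal J)^2\ge C_\chi^{-2}$, which is the first bound in (5.1).

For the second we use exponential weights, following Combes and Thomas [5]. The function $e^{\lambda t}\phi(x)$, with $t$ the first coordinate of $x$, is integrable. By analytic continuation, its Fourier transform is obtained by replacing $1+|\xi|^2$ with

$$\zeta=1-\lambda^2+|\xi|^2+2\mathrm i\lambda\xi_1.$$

Here $|\arg\zeta|\le\arcsin\lambda$ and $1-\lambda^2\le|\zeta|/(1+|\xi|^2)\le2$. Put $\Lambda=\operatorname{diag}(e^{\lambda t_i})$, which commutes with $\mathcal N$. Fourier inversion gives, for real $y,z$,

$$y^\top\Lambda\mathcal A\Lambda^{-1}y\ge c_0\|y\|_{\mathcal A}^2,\qquad|y^\top\Lambda\mathcal A\Lambda^{-1}z|\le C_0\|y\|_{\mathcal A}\|z\|_{\mathcal A},\tag{5.2}$$

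with $c_0=2^{-s}\cos(s\arcsin\lambda)>0$ and $C_0=(1-\lambda^2)^{-s}$.

Choose a smooth $\psi$ equal to $e^{2\lambda t}$ for $t\le0$ and zero for $t\ge1$. Since $\Lambda^2u-S_\psi u\in V(\mathcal I\cap\mathcal J)$,

$$c_0\|\Lambda u\|_{\mathcal A}^2\le\langle\Lambda^2u,u\rangle_{\mathcal A}=\langle S_\psi u,u\rangle_{\mathcal A}\le C_\psi\|u\|_{\mathcal A}^2.$$

The reflection $t\mapsto W-t$ similarly gives $c_0e^{2\lambda W}\|\Lambda^{-1}v\|_{\mathcal A}^2\le C_\psi\|v\|_{\mathcal A}^2$. Taking $y=\Lambda^{-1}v$ and $z=\Lambda u$ in (5.2) proves (5.1) with $C_1=C_0C_\psi/c_0$.

Now divide any point set into the slabs $m\ell\le t<(m+1)\ell+w$, keeping empty intermediate slabs in the list. After a translation, neighbouring unions of $n$ slabs satisfy (5.1) with $W=w+(n-1)\ell$. By Theorem 3.2, the factor for the slabs is at most

$$\tau_*:=\bigoplus_{n\ge1}\min\{c_w,\ C_1e^{-\lambda(w+(n-1)\ell)}\}.$$

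The corresponding series of inverse hyperbolic tangents converges, so $\tau_*<1$. Also $\tau_*\le C_1e^{-\lambda w}/(1-e^{-\lambda\ell})$.

Finally, group the boxes by $m_1$. Their unions are slabs, and each group subdivides the points of one slab in the remaining coordinates. Lemma 3.1 and induction on the number of subdivided coordinates give $\tau\le\tanh(D\operatorname{artanh}\tau_*)\le D\tau_*$. Both claims follow. ∎

### 5.3. Matérn Kernels with 1D Data

On a line, and for half-integer smoothness, only the number of points in the overlap matters. Its physical width may be arbitrarily small.

**Theorem 5.3.** *Let $\mathcal A$ be the Matérn covariance matrix of smoothness $\nu$, with any length scale and no added diagonal, at any real points $x_1<\dots<x_p$. Consider a chain with overlap at least $h\ge1$.*

*(i) If $\nu=1/2$, one iteration returns the exact inverse.*

*(ii) If $\nu=3/2$, then $\tau\le(1+\sqrt3)(2-\sqrt3)^{h-1}$. For $h\ge2$, the supremum of $\tau$ over all points and chains is at least $(2-\sqrt3)^{h-1}$.*

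*(iii) For every half-integer $\nu$, there are $C_\nu$ and $\eta_\nu<1$, depending only on $\nu$, such that $\tau\le C_\nu\eta_\nu^h$.*

*Proof.* Rescale the points to the unit of length used in section 5.2.

(i) With $e_j$ denoting coordinate vectors, $e_j-e^{-(x_j-x_{j-1})}e_{j-1}$ is orthogonal to $V([1,j-1])$. Hence $\bar\alpha_n=0$ for $n\ge2$, and (3.2) gives $\tau=0$.

For the other parts, put $d=\nu+1/2$ and

$$\mathcal E_\Omega(u)=\int_\Omega\sum_{m=0}^d\binom dm|u^{(m)}|^2.$$

By minimum-norm interpolation [20], $y^\top(\mathcal A_{[i,j]})^{-1}y$ is a fixed multiple of the least energy $\mathcal E_{\mathbb R}(u)$ among $u\in H^d(\mathbb R)$ taking the values $y$ at $x_i,\dots,x_j$. Write $n=j-i$.

(ii) For a positive definite form $F(a,b)=f_{11}a^2+2f_{12}ab+f_{22}b^2$, put $\varrho(F)=|f_{12}|/\sqrt{f_{11}f_{22}}$. Then

$$\max_{(a,b)\ne0}\frac{F(a,-b)}{F(a,b)}=\frac{1+\varrho(F)}{1-\varrho(F)}.\tag{5.3}$$

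On an interval of length $L$, prescribe zero end values and end slopes $a,b$. The minimiser solves $u''''-2u''+u=0$. Separating its even and odd parts gives the energy

$$F_L(a,b)=\frac{\cosh L+1}{\sinh L+L}(a-b)^2+\frac{\cosh L-1}{\sinh L-L}(a+b)^2.$$

Consequently

$$0<\varrho(F_L)=\frac{L\cosh L-\sinh L}{\sinh L\cosh L-L}\le\frac12,$$

since the coefficients of $L^{2k+1}/(2k+1)!$ in the numerator and denominator are $2k$ and $4^k$ for $k\ge1$.

Suppose that $F(a,b)$ and $F'(b,b')$ have $\varrho=1/\cosh\theta_1$ and $\varrho=1/\cosh\theta_2$, respectively. Let $\omega$ be the coefficient of $b^2$ in $F'$ divided by that in $F$. Eliminating $b$ and applying Cauchy–Schwarz gives

$$\varrho\big(\min_b(F+F')\big)^{-2}=(\sinh^2\theta_1+\omega\cosh^2\theta_1)(\sinh^2\theta_2+\omega^{-1}\cosh^2\theta_2)\ge\cosh^2(\theta_1+\theta_2).$$

For $n\ge3$, let $B(a,b)$ be the least energy between $x_{i+1}$ and $x_{j-1}$, with zero nodal values and end slopes $a,b$. Combining the $n-2$ intervals gives $\varrho(B)\le1/\cosh((n-2)\theta)$, where $\cosh\theta=2$.

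The least energy for the data $(y_1,0,\dots,0,y_2)$ is

$$\Phi(y_1,y_2)=\min_{a,b}\big[B_-(y_1,a)+B(a,b)+B_+(b,y_2)\big],$$

where $B_\pm$ are non-negative quadratic forms for the two outer half-lines. Reversing the signs of both $b$ and $y_2$ leaves $B_\pm$ unchanged. Thus (5.3) gives $\varrho(\Phi)\le\varrho(B)$, while $\varrho(\Phi)=|\alpha_{ij}|$ by (2.4). Since $e^{-\theta}=2-\sqrt3$, we obtain $\bar\alpha_n\le2(2-\sqrt3)^{n-2}$, which also holds trivially for $n=2$. Summing in (3.2) proves the upper bound.

For the lower bound take $p=h+2$ and the sets $[1,p-1]$ and $[2,p]$, so that $\tau=|\alpha_{1p}|$. Give the $h$ interior points spacing $L$, and let each outer point approach its neighbour. Divided differences converge to derivative functionals in $H^{-2}$. Hence $\tau$ tends to $\varrho(B+2a^2+2b^2)$, where the added terms are the least half-line energies.

As $L\to0$, we have $LF_L\to4(a^2+ab+b^2)$, and the added terms become negligible. If the last slope is left free, the limiting minimiser has slopes satisfying

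$$v_{k-1}+4v_k+v_{k+1}=0\quad(1<k<h),\qquad v_{h-1}+2v_h=0.$$

Thus $v_k$ is proportional to $(-1)^k\cosh((h-k)\theta)$. The limiting form has equal diagonal coefficients, so its value of $\varrho$ is $|v_h/v_1|=1/\cosh((h-1)\theta)\ge(2-\sqrt3)^{h-1}$.

(iii) We use an energy cut-off argument of the kind found in [12]. Let $u$ and $v$ be the minimisers for the data $(1,0,\dots,0)$ and $(0,\dots,0,1)$. By (2.4), $|\alpha_{ij}|$ is the absolute cosine of their angle in the energy inner product.

For $i<k\le j-d$, let $\Omega$ be the interval from $x_k$ to $x_{k+d}$. By Rolle's theorem, each of $u,\dots,u^{(d-1)}$ vanishes somewhere in $\Omega$. Therefore $\|u^{(m)}\|_{L^2(\Omega)}\le|\Omega|\,\|u^{(m+1)}\|_{L^2(\Omega)}$ for $m<d$.

Rescale a fixed smooth cut-off $\chi$ so that it falls from one to zero across $\Omega$. Leibniz's rule gives $\mathcal E_\Omega(\chi u)\le C\mathcal E_\Omega(u)$, with $C>1$ depending only on $d$. The function $\chi u$ interpolates the same data as $u$. Minimality implies $\mathcal E_{(x_k,\infty)}(u)\le C\mathcal E_\Omega(u)$, and hence

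$$\mathcal E_{(x_{k+d},\infty)}(u)\le(1-1/C)\,\mathcal E_{(x_k,\infty)}(u).$$

Put $N=\lfloor(n-2)/(2d)\rfloor$. At most a fraction $(1-1/C)^N$ of the energy of $u$ lies to the right of $x_{i+1+Nd}$. By the reflected argument, at most the same fraction of the energy of $v$ lies to its left. Splitting the inner product there gives $\bar\alpha_n\le2(1-1/C)^{N/2}$. Summing in (3.2) completes the proof. ∎

## 6. Discussion

Theorem 3.2 extends the convergence theorem of [16] to arbitrary covering index sets, with a one-iteration bound that is sharp as the number of blocks grows. For contiguous blocks, overlap removes the short-lag partial correlations from the bound. This gives a mechanism for the rapid convergence observed in [16] for exponential, RBF and Matérn covariance matrices.

The sharpness statements concern one iteration. The asymptotic rate can be faster, as it is for two blocks. The bound (3.1) is also not smaller than (1.2) for every matrix; its advantage arises when there are many blocks and the $g_n$ decay. Our results concern iteration counts, and a dense iteration still costs at least order $p^3$ operations. Finally, ill-conditioning can limit the accuracy attainable in floating point arithmetic even when $\tau$ is very small, and we have not analysed rounding errors.
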